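# Lifelong Policy Gradient Learning of Factored Policies Converges on the True Returns: A Sharp Condition on the Task Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong policy gradient methods can store many control policies in one shared dictionary. The existing guarantee for one such method, LPG-FTW, concerns a quadratic approximation of the objective and assumes that the algorithm's own outputs are stationary and mixing. We prove a deterministic bound for the same algorithm on the true expected returns, valid for every ordering of the tasks. It controls stationarity and forgetting through one statistic of the ordering, its discrepancy $\varepsilon_t$. With accurately trained task coefficients, the dictionary approaches the stationary set and average forgetting vanishes whenever $\sum_t\sqrt{\varepsilon_t}/t<\infty$. The optimal coefficients need not be unique, and the curvature matrices need not approximate any Hessian. If the optimal coefficients are Lipschitz in the dictionary, $\sum_t\varepsilon_t/t<\infty$ suffices. Matching constructions show that both conditions are sharp, as is a family of conditions between them.

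## 1 Introduction

An agent that meets reinforcement learning (RL) tasks one after another should reuse what it has learned without losing its earlier skills. LPG-FTW (Mendez et al., 2020) does this by writing each policy as a shared dictionary times a short task-specific code. It trains the code by policy gradients (PG), freezes it, and refits the dictionary to quadratic models of all tasks seen so far.

Mendez et al. give three guarantees: the dictionary moves by $O(1/t)$ per task, their objectives converge, and the dictionary approaches a stationary set. However, these objectives are built from the quadratic models, so the guarantees do not describe the returns the agent earns. They also assume that the learned policies form a stationary mixing sequence and that the gradients and Hessians at those policies are i.i.d. These quantities depend on the evolving dictionary, so drawing the tasks independently does not ensure the assumptions. Mendez et al. name the restriction to i.i.d. tasks as a main limitation of their work.

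We prove all three conclusions for the true multi-task objective, without probabilistic assumptions and without uniqueness of the codes. We also bound forgetting, allow inexact codes and gradients, and give a finite-time inequality. Finally, we determine how irregular the task order may be: for every regularly decaying discrepancy bound that violates our summability condition, we construct tasks on which LPG-FTW cycles forever.

## 2 Related work

Earlier analyses fall mainly into two classes.

The first class treats the dictionary update as majorization-minimization. It begins with online dictionary learning (Mairal et al., 2010), whose argument was adapted to ELLA (Ruvolo and Eaton, 2013), PG-ELLA (Bou Ammar et al., 2014), and LPG-FTW. The general theory covers i.i.d. data (Mairal, 2013) and Markovian data (Lyu et al., 2020; Lyu, 2022). It requires each surrogate to bound its objective, up to a vanishing tolerance. A Fisher or Hessian model of an RL return need not do so. Lyu (2022) obtains polynomial rates by using non-uniform averaging weights; we keep the uniform weights of LPG-FTW. Powell and Lyu (2024) allow any recurrent sampling order, but over a finite data set with one stored surrogate per item.

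The second class treats the update as a perturbed gradient step. Rates for stochastic gradient methods are known under Markovian sampling (Alacaoglu and Lyu, 2023) and, for smooth losses, under bounds on averaged gradient errors (Lu et al., 2022). Massé and Ollivier (2020) prove local convergence from time averages. When the averaged error merely tends to zero, limit points are chain recurrent, and a Sard-type condition is used to conclude that they are stationary (Benaïm, 1999; Tadić and Doucet, 2017). Without such a condition, chain recurrent points can be non-stationary (Hurley, 1995), a phenomenon that goes back to Whitney (1935).

Our condition on the order involves only function values. We need neither a bounding surrogate, a differentiable multi-task objective, nor a Sard condition. To our knowledge, neither class has produced a sharp condition of this kind. Regret bounds for other lifelong policy search algorithms (Bou Ammar et al., 2015) address a different question.

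## 3 The lifelong learning problem

The agent faces a sequence of Markov decision processes $\mathcal Z^{(1)},\mathcal Z^{(2)},\dots$, which may be deterministic, random, or chosen in response to its behavior. Let $\mathcal J^{(t)}(\theta)$ be the expected return on task $t$ of the policy with parameters $\theta\in\mathbb R^d$. Policies are factored as $\theta=Ls$, with a dictionary $L\in\mathbb R^{d\times k}$ and a code $s\in\mathbb R^k$. For fixed $\lambda,\mu>0$, define
$$
\ell_t(L,s)=\mathcal J^{(t)}(Ls)-\mu\|s\|_1-\lambda\|L\|^2,\qquad f_t(L)=\max_s\ell_t(L,s),\qquad F_t=\frac1t\sum_{i\le t}f_i .
$$
Thus $F_t$ is the true multi-task objective. We identify $L$ with its vectorization and use the Euclidean norm.

## 4 Lifelong policy gradient learning

On task $t$, LPG-FTW trains a code $s^{(t)}$ to maximize $\ell_t(L_{t-1},\cdot)$. At $\alpha^{(t)}=L_{t-1}s^{(t)}$ it records a gradient estimate $g^{(t)}$ and a curvature matrix $H^{(t)}$. It then sets
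$$
L_t=\arg\max_L\ -\lambda\|L\|^2+\frac1t\sum_{i\le t}\Big[\|Ls^{(i)}-\alpha^{(i)}\|_{H^{(i)}}^2+g^{(i)\top}(Ls^{(i)}-\alpha^{(i)})\Big], \tag{1}
$$
where $\|a\|_H^2=a^\top Ha$. We take one dictionary update per task and an arbitrary $L_0$. A separate initialization phase of fixed length changes only constants (Appendix A.1).

Write $\psi_t(L)=\ell_t(L,s^{(t)})$ for the true value of task $t$ with its code frozen, and
$$\xi_t=\big(g^{(t)}-\nabla\mathcal J^{(t)}(\alpha^{(t)})\big)s^{(t)\top}$$
for the error in the dictionary gradient.

### 4.1 Theoretical guarantees

We use two regularity assumptions.

**A.** The sequences $s^{(t)}$, $g^{(t)}$, and $H^{(t)}$ are bounded, and each $H^{(t)}$ is symmetric negative semidefinite.

**B.** On bounded sets, the returns $\mathcal J^{(t)}$ are bounded and have bounded Lipschitz gradients, uniformly in $t$. For $L$ in a bounded set, the maximum defining $f_t(L)$ is attained in a bounded set independent of $t$.

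Assumption A allows the scaled negative Fisher matrix of natural PG, its diagonal, or $H^{(t)}=0$. The second part of B is automatic for bounded rewards, because of the $\ell_1$ penalty.

**Proposition 1.** *Under A, there is an $R$ such that $\|L_t\|\le R$ for all $t$, and $\|L_t-L_{t-1}\|=O(1/t)$.*

*Proof sketch.* Equation 1 is a preconditioned gradient step, and the regularizer makes it contract outside a ball. ∎

Let $\mathcal K=\{L:\|L\|\le R+1\}$, and let $\|\cdot\|_\infty$ denote the supremum over $\mathcal K$. Our last assumption records how quickly a frozen code becomes suboptimal.

**C.** For some $q\in[1,2]$, some constant $K$, and a bounded sequence $\eta_t\ge0$,
$$f_t(L)-\psi_t(L)\le\eta_t+K\|L-L_{t-1}\|^q\qquad\text{for all }L\in\mathcal K .$$

For $q=1$ this follows from A and B, with $\eta_t=f_t(L_{t-1})-\psi_t(L_{t-1})$ the training error of the code. If optimal codes can be chosen uniformly $(q-1)$-Hölder in $L$, it holds with exponent $q$ and twice that error (Appendix A.1).

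We measure the task order, together with the gradient errors, by the **discrepancy**
$$
\varepsilon_t=\frac1t\max_{i\le t}\bigg\{\Big\|\sum_{u\le i}(f_u-F_t)\Big\|_\infty+\Big\|\sum_{u\le i}\xi_u\Big\|\bigg\}.
$$
The first term compares each prefix of the first $t$ tasks with their overall average. It refers to no task distribution.

We measure the learner by three nonnegative quantities:
$$
D_t=\frac1t\sum_{i\le t}\|L_t-L_{i-1}\|^2,\qquad G_t=F_t(L_t)-\frac1t\sum_{i\le t}\psi_i(L_t),
$$
$$
\sigma_t=F_t(L_t)-\min_{L\in\mathcal K}\big\{F_t(L)+\rho\|L-L_t\|^2\big\}.
$$
The drift $D_t$ controls forgetting, since A, B, and Cauchy–Schwarz give
$$
\frac1t\sum_{i\le t}\big|\mathcal J^{(i)}(L_ts^{(i)})-\mathcal J^{(i)}(\alpha^{(i)})\big|\le C\sqrt{D_t}. \tag{2}
$$
The gap $G_t$ is what the agent would gain by retraining every old code. The Moreau envelope gap $\sigma_t$ measures stationarity, in the spirit of Davis and Drusvyatskiy (2019); the constant $\rho$ is fixed in Appendix A.1. It vanishes exactly when zero belongs to the Clarke subdifferential $\partial F_t(L_t)$, which is what we mean by *stationary*.

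**Proposition 2.** *Under A–C, for every task sequence and every $T$,*
$$
\sum_{t\le T}\frac{\sigma_t+D_t+G_t}{t}\le C\,B_T,\qquad B_T=1+\sum_{t\le T}\frac{\varepsilon_t^{q/2}+\eta_t}{t}.
$$
*The constant $C$ depends only on $\lambda$, $\mu$, $\|L_0\|$, and the bounds in A–C.*

The obstacle to a majorization argument is that the quadratic models can overestimate the returns. The next lemma removes it by giving recent tasks more weight in the analysis only. Here $\beta$ is a smoothness constant and $\Lambda$ a curvature bound (Appendix A.1).

**Lemma 1.** *Assume A, B, and $\xi_t\equiv0$. For integers $p\ge0$ and $t\ge\max(p,1)$, let $\omega_{t,i}=\binom ip/\sum_{u=1}^t\binom up$. Then, for all $L\in\mathcal K$,*
$$
\sum_{i\le t}\omega_{t,i}\big[\psi_i(L)-\psi_i(L_{i-1})\big]\ge\Big(\lambda p-\frac\beta2\Big)\sum_{i\le t}\omega_{t,i}\|L-L_{i-1}\|^2-\frac{(p+1)\Lambda}2\|L-L_t\|^2 .
$$

*Proof sketch of Proposition 2.* For large $p$, Lemma 1 makes the weighted average of past training values a potential function, up to an error caused by the order. We cut time into blocks, each ending when the dictionary has moved by $\sqrt{\varepsilon_t}$. Each block costs $O(\varepsilon_t)$, plus the loss from stale codes. Blocks can be short only where $\sigma_t$ is large, so the cost of short blocks is absorbed by the left-hand side. ∎

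**Proposition 3.** *Assume A–C and $\sum_t(\varepsilon_t^{q/2}+\eta_t)/t<\infty$. Then $F_t$ converges uniformly on $\mathcal K$ to a function $F$, and:*

1. *$F(L_t)$, $F_t(L_t)$, and $\frac1t\sum_{i\le t}\psi_i(L_t)$ converge to a common limit.*
2. *The distance from $L_t$ to the stationary set of $F$ tends to zero.*
3. *The average forgetting in Equation 2 tends to zero.*
4. *$\min_{t\le T}(\sigma_t+D_t+G_t)=O(1/\log T)$.*

*Proof sketch.* The three measures change by $O(1/t)$ per task, so Proposition 2 forces them to zero. The potential has summable decreases over dyadic intervals and therefore converges. ∎

For random tasks, very weak pairwise dependence is enough. Let $a(n)$ be the supremum of $|P(E\cap E')-P(E)P(E')|$ over all $i$ and all events $E,E'$ determined by $\mathcal Z^{(i)}$ and $\mathcal Z^{(i+n)}$, respectively.

**Corollary 1.** *Let the tasks be identically distributed, with $a(n)=O((\log n)^{-b})$ for some $b>2(dk+3)/q$. Suppose that A–C hold with deterministic constants, the $\xi_t$ are martingale differences, and $\sum_t\eta_t/t<\infty$ a.s. Then the conclusions of Proposition 3 hold a.s. for*
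$$F(L)=\mathbb E\Big[\max_s\big\{\mathcal J^{(1)}(Ls)-\mu\|s\|_1\big\}\Big]-\lambda\|L\|^2 .$$

### 4.2 Connections to the earlier guarantee

Proposition 3 also yields the conclusions of Mendez et al. for their approximate objective. With exact codes and gradients, $s^{(t)}$ maximizes the regularized quadratic model of task $t$ (their Lemma 1). A run of LPG-FTW is then also a run on these models, regarded as tasks. Since our results hold path by path, it does not matter that the models depend on the past.

Their uniqueness assumption gives bounded Lipschitz codes for the models, hence B and C with $q=2$. Their proof uses the sampling assumptions to obtain a uniform law of large numbers with expected error $O(t^{-1/2})$. That estimate implies our summability condition (Appendix A.5), which here needs only $\varepsilon_t=O((\log t)^{-1-c})$ for some $c>0$.

## 5 Worst-case task orders

The condition on $\varepsilon_t$ cannot be weakened, for any $q$.

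**Proposition 4.** *There is a dimension $d$ with the following property. Let $q\in[1,2]$, and let $e_t\downarrow0$ be positive, with $\sqrt t\,e_t$ nondecreasing and $\sum_te_t^{q/2}/t=\infty$. Then there are tasks with uniformly bounded rewards, and a run of LPG-FTW with $k=\lambda=\mu=1$, such that:*

1. *Codes and gradients are exact, the $H^{(t)}$ are uniformly negative definite, and A–C hold with exponent $q$ and $\eta_t=0$.*
2. *$\varepsilon_t=O(e_t)$, and $\|F_t-F\|_\infty=O(e_t)$ for a fixed function $F$.*
3. *$F(L_t)$ does not converge, $L_t$ has a non-stationary limit point, and $\limsup_tD_t>0$.*
4. *$\sum_{t\le T}\sigma_t/t\ge c\sum_{t\le T}e_t^{q/2}/t-C$ for some $c,C>0$ and all $T$.*

*Proof sketch.* We build an objective with an ascending gradient path and a fractal path of stationary points leading back down. The tasks push the dictionary slowly down the second path. For $q<2$ they also make its norm oscillate. Each push can then be cancelled by later tasks while the dictionary is elsewhere, which keeps the discrepancy small. Appendix B gives the complete proof. ∎

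Thus Proposition 2 is attained up to constants. In particular, with exact codes, the bound $\varepsilon_t=O((\log t)^{-a})$ guarantees convergence **if and only if $a>2/q$**. The threshold is $2$ with no assumption on the optimal codes, and $1$ when $q=2$.

## Conclusion

We showed that LPG-FTW approaches the stationary set of the true multi-task objective, with vanishing average forgetting, under a sharp deterministic condition on the task order.

Several limitations remain. Stationarity does not imply global optimality, and our rate is logarithmic. Codes must become globally near-optimal on average; the earlier analysis takes them to be exactly optimal. Assumption A excludes unbounded gradient estimates and indefinite curvature matrices. Proposition 4 uses a specially built policy class and scalar curvature matrices, so particular policy classes may tolerate more irregular orders. We do not claim that the exponent $b$ in Corollary 1 is sharp.

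## Broader Impact

This work is theoretical. It bounds forgetting on average over tasks, so it does not certify that a particular safety-critical skill is retained.

# Appendices

## A Proofs of theoretical guarantees

Constants $c,C>0$ may change from line to line and never depend on time.

### A.1 Stability and preliminary reductions

Define
$$A_t=2\lambda tI-2\sum_{i\le t}\big(s^{(i)}s^{(i)\top}\big)\otimes H^{(i)},\qquad A_0=0 .$$
By A, there is a $\Lambda$ with $2\lambda I\preceq A_t-A_{t-1}\preceq\Lambda I$.

**Proof of Proposition 1.** Multiply the objective in Equation 1 by $t$. Its Hessian is then $-A_t$. The first $t-1$ models, with their regularizers, have total gradient zero at $L_{t-1}$. As in incremental least squares (Bertsekas, 1996), this gives
$$
v_t:=A_t(L_t-L_{t-1})=g^{(t)}s^{(t)\top}-2\lambda L_{t-1}=\nabla\psi_t(L_{t-1})+\xi_t. \tag{A.1}
$$
Let $C_0$ bound $\|g^{(t)}s^{(t)\top}\|$. The eigenvalues of $2\lambda A_t^{-1}$ lie in $[2\lambda/(\Lambda t),1/t]$, so
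$$\|L_t\|\le\Big(1-\frac{2\lambda}{\Lambda t}\Big)\|L_{t-1}\|+\frac{C_0}{2\lambda t}.$$
By induction, $\|L_t\|\le R:=\max\{\|L_0\|,\Lambda C_0/(4\lambda^2)\}$. Equation A.1 then gives $\|L_t-L_{t-1}\|\le(C_0+2\lambda R)/(2\lambda t)$. ∎

**Constants.** Fix a bounded set of codes that contains every $s^{(t)}$ and an optimal code for each task and each $L\in\mathcal K$. Let $\beta$ be a common Lipschitz constant of $\nabla_L\ell_t(\cdot,s)$ on $\mathcal K$ for these codes. The functions $f_t$ and $\psi_t$ are uniformly bounded and Lipschitz on $\mathcal K$. Also, $f_t+\frac\beta2\|\cdot\|^2$ is convex, being a maximum of convex functions. Set
$$p_*=\lceil(1+\beta/2)/\lambda\rceil,\qquad\rho=(p_*+1)\Lambda/2 .$$
Since $\rho>\beta/2$, the function minimized in the definition of $\sigma_t$ is convex. As $L_t$ is interior to $\mathcal K$, we have $\sigma_t=0$ if and only if $0\in\partial F_t(L_t)$.

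**Hölder codes imply C.** Suppose optimal codes $s^*(L)$ are $(q-1)$-Hölder on bounded sets, uniformly in $t$. Put $s_\pm=s^*(L_{t-1}\pm E)$. Using $f_t(L_{t-1})\ge\ell_t(L_{t-1},s_\pm)$, for bounded $E$ we get
$$
\begin{aligned}
f_t(L_{t-1}+E)+f_t(L_{t-1}-E)-2f_t(L_{t-1})
&\le\langle\nabla_L\ell_t(L_{t-1},s_+)-\nabla_L\ell_t(L_{t-1},s_-),E\rangle+C\|E\|^2\\
&\le C\|E\|^q .
\end{aligned}
$$
The same upper bound holds for the second difference of $f_t-\psi_t$. This function is nonnegative, so its value at $L_{t-1}+E$ is at most $2(f_t-\psi_t)(L_{t-1})+C\|E\|^q$.

**Removing gradient errors.** Add $\langle\xi_t,L\rangle$ to both $f_t$ and $\psi_t$. Since $\xi_t$ is bounded, the regularity properties above are preserved. Assumption C, $D_t$, and $G_t$ are unchanged, while $F_t$ and $\sigma_t$ change by $O(\varepsilon_t)$. The new functions have discrepancy $O(\varepsilon_t)$ and satisfy $v_t=\nabla\psi_t(L_{t-1})$. It therefore suffices to prove Propositions 2 and 3 with $\xi_t=0$, which we assume in Sections A.2–A.4.

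The same device handles an initialization phase of fixed length. For the finitely many affected steps, pad the dictionary with zero columns, define $\xi_t=v_t-\nabla\psi_t(L_{t-1})$, and let $\eta_t$ be a large constant. The induction for boundedness starts after these steps, and $B_T$ changes by $O(1)$.

**Two facts.** For $m\le t$, the definition of the discrepancy gives
$$
\|F_m-F_t\|_\infty\le t\varepsilon_t/m,\qquad m\varepsilon_m\le2t\varepsilon_t. \tag{A.2}
$$
For every $L$, expanding squares gives
$$
2\langle v_i,L-L_{i-1}\rangle=\|L-L_{i-1}\|_{A_i}^2-\|L-L_i\|_{A_i}^2+\|L_i-L_{i-1}\|_{A_i}^2. \tag{A.3}
$$

### A.2 Reweighting and the cost of the order

**Proof of Lemma 1.** Let $a_i=\binom ip$. Since $a_i-a_{i-1}=pa_i/i$,
$$a_iA_i-a_{i-1}A_{i-1}\succeq(a_i-a_{i-1})A_i\succeq2\lambda pa_iI .$$
Multiply Equation A.3 by $a_i/2$, drop its last term, and sum by parts:
$$\sum_{i\le t}a_i\langle v_i,L-L_{i-1}\rangle\ge\lambda p\sum_{i\le t}a_i\|L-L_{i-1}\|^2-\frac{a_t\Lambda t}2\|L-L_t\|^2 .$$
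By smoothness,
$$\psi_i(L)-\psi_i(L_{i-1})\ge\langle v_i,L-L_{i-1}\rangle-\frac\beta2\|L-L_{i-1}\|^2 .$$
Combine these, divide by $\sum_{i\le t}a_i$, and use $t\omega_{t,t}\le p+1$. ∎

Let $\Delta_t=F_t(L_t)-\psi_{t+1}(L_t)$. This is the amount by which the value on the next task falls short of the current average.

**Lemma 2.** *For every $\vartheta>0$ there is a $C_\vartheta$ such that, for all integers $M\ge1$,*
$$
\sum_{M\le t<2M}\frac{\Delta_t}t\le\vartheta\sum_{M\le t<2M}\frac{\sigma_t}t+C_\vartheta\bigg[\Big(\varepsilon_{2M}+\frac1M\Big)^{q/2}+\sum_{M<t\le2M}\frac{\eta_t}t\bigg].
$$

*Proof.* Put $\varepsilon=\varepsilon_{2M}+1/M$ and $r=\sqrt\varepsilon$. Let $Q\ge1$ be a large constant, chosen at the end; constants $C$ in this proof do not depend on it. The left-hand side is bounded, so the claim is immediate if $Qr>1$. Assume $Qr\le1$.

Cut $[M,2M]$ into consecutive blocks. A block starting at $m$ ends at the first $n>m$ with $\|L_n-L_m\|\ge r$, or at $2M$. Steps have size at most $C/M\le Cr$, so the iterates in a block are within $Cr$ of each other.

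For a block $[m,n]$, put $h=(n-m)/M\le1$, and let $\bar f,\bar\psi,\bar\eta$ denote averages over $m<i\le n$. We have $\|\bar f-F_{2M}\|_\infty\le4\varepsilon/h$, and $\|F_t-F_{2M}\|_\infty\le2\varepsilon$ for $t\in[m,n]$. Using $f_i\ge\psi_i$ and C, we get for all $L\in\mathcal K$
$$
-\frac{6\varepsilon}h\le F_t(L)-\bar\psi(L)\le\frac{6\varepsilon}h+\bar\eta+K\big(\|L-L_t\|+Cr\big)^q. \tag{A.4}
$$

*The cost of one block.* Fix $t\in[m,n]$ and sum Equation A.3 with $L=L_t$:
$$
2\sum_{m<i\le n}\langle v_i,L_t-L_{i-1}\rangle\le\|L_t-L_m\|_{A_m}^2+\sum_{m<i\le n}\Big(\|L_t-L_{i-1}\|_{A_i-A_{i-1}}^2+\|L_i-L_{i-1}\|_{A_i}^2\Big).
$$
The right-hand side is at most $CMr^2+C\le CM\varepsilon$. By smoothness,
$$\bar\psi(L_t)-\frac1{n-m}\sum_{m<i\le n}\psi_i(L_{i-1})\le\frac{C\varepsilon}h .$$
Add the upper bound of Equation A.4 at $L=L_t$, and sum over $m\le t<n$:
$$\frac1M\sum_{m\le t<n}\Delta_t\le C\varepsilon+h\bar\eta+Chr^q .$$
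The same argument applies to each initial segment of the block, with a right-hand side that is no larger. Summation by parts against the decreasing weights $1/t\le1/M$ therefore gives
$$
\sum_{m\le t<n}\frac{\Delta_t}t\le C\varepsilon+h\bar\eta+Chr^q. \tag{A.5}
$$

*Absorbing the term $C\varepsilon$.* Every block except possibly the last has $\|L_n-L_m\|\ge r$. For such a block, the identity
$$\sum_{m<i\le n}v_i=A_n(L_n-L_m)-\sum_{m<i\le n}(A_i-A_{i-1})(L_{i-1}-L_m)$$
and smoothness give $\|\nabla\bar\psi(L_t)\|\ge2\lambda r/h-Cr$ for all $t\in[m,n]$.

Let $L$ be the point at distance $Qr$ from $L_t$ in the direction $-\nabla\bar\psi(L_t)$, or in any direction if this gradient is zero. Then $L\in\mathcal K$ and
$$\bar\psi(L_t)-\bar\psi(L)\ge2\lambda Q\varepsilon/h-CQ^2r^2 .$$
Use this $L$ in the definition of $\sigma_t$, and apply Equation A.4 at $L$ and at $L_t$. Since $r^2\le r^q$,
$$\sigma_t\ge(2\lambda Q-12)\frac\varepsilon h-\bar\eta-CQ^2r^q .$$
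Summing over $m\le t<n$ and dividing by $M$ yields
$$(2\lambda Q-12)\,\varepsilon\le2\sum_{m\le t<n}\frac{\sigma_t}t+h\bar\eta+CQ^2hr^q .$$
For $Q$ large enough, the term $C\varepsilon$ in Equation A.5 is thus at most
$$\vartheta\sum_{m\le t<n}\frac{\sigma_t}t+C_\vartheta h(\bar\eta+r^q).$$
On the last block, use $C\varepsilon\le Cr^q$ instead. The values of $h$ add up to one, so summing over the blocks proves the lemma. ∎

### A.3 Proof of Proposition 2

Take $p=p_*$. For $t\ge p$, define
$$U_t=\sum_{i\le t}\omega_{t,i}\psi_i(L_{i-1}),\qquad Z_t=F_t(L_t)-U_t,\qquad\tilde D_t=\sum_{i\le t}\omega_{t,i}\|L_t-L_{i-1}\|^2 .$$
Sums over $t$ below run from $p$ to $T$; the earlier terms contribute $O(1)$.

*Stationarity.* The weights are nondecreasing in $i$, and $\omega_{t,t}=(p+1)/(t+1)$. Summation by parts gives $\|\sum_i\omega_{t,i}f_i-F_t\|_\infty\le2(p+1)\varepsilon_t$. By Lemma 1 and $f_i\ge\psi_i$,
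$$F_t(L)+\rho\|L-L_t\|^2\ge U_t+\sum_{i\le t}\omega_{t,i}\|L-L_{i-1}\|^2-C\varepsilon_t .$$
Minimizing over $L$, and separately taking $L=L_t$, we obtain
$$
\max\{\sigma_t,\tilde D_t\}\le Z_t+C\varepsilon_t. \tag{A.6}
$$
The bounded sequence $U_t$ satisfies
$$
U_{t+1}-U_t=\frac{p+1}{t+2}(Z_t-\Delta_t). \tag{A.7}
$$
Since $Z_t$ and $\Delta_t$ are bounded, it follows that $\sum Z_t/t=\sum\Delta_t/t+O(1)$.

Now sum Lemma 2 with $\vartheta=1/2$ over powers of two $M\le T/2$. By Equation A.2, $\varepsilon_{2M}\le4\varepsilon_t$ for $2M\le t\le4M$, so $\sum_M\varepsilon_{2M}^{q/2}\le CB_T$. The final incomplete dyadic interval contributes $O(1)$. Hence
$$\sum\frac{\Delta_t}t\le\frac12\sum\frac{\sigma_t}t+CB_T .$$
As $\varepsilon_t$ is bounded, $\varepsilon_t\le C\varepsilon_t^{q/2}$. Equation A.6 now gives $\sum\sigma_t/t\le\frac12\sum\sigma_t/t+CB_T$. Consequently,
$$
\sum\frac{\sigma_t}t,\quad\sum\frac{\Delta_t}t,\quad\sum\frac{\tilde D_t}t,\quad\sum\frac{|Z_t|}t\quad\text{are each at most }CB_T, \tag{A.8}
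$$
where the last bound uses $Z_t\ge-C\varepsilon_t$.

*Drift.* Let $\bar L_t=\sum_i\omega_{t,i}L_{i-1}$ and $c_t=\|L_t-\bar L_t\|$. Then $c_t^2\le\tilde D_t$ and $\|\bar L_{t+1}-\bar L_t\|=(p+1)c_t/(t+2)$. For $p\le i\le t$, therefore,
$$\|L_t-L_i\|\le c_t+c_i+(p+1)\sum_{u=i}^t\frac{c_u}u .$$
Copson's inequality states that $\sum_i(\sum_{u\ge i}c_u/u)^2\le4\sum_uc_u^2$ for nonnegative sequences (Hardy et al., 1952). Applied to the sequence truncated at $t$, it gives
$$D_t\le C\bigg(c_t^2+\frac1t+\frac1t\sum_{u=p}^tc_u^2\bigg).$$
Dividing by $t$ and summing, we get $\sum D_t/t\le C+C\sum\tilde D_t/t\le CB_T$.

*Gap.* Let $V_t=\frac1t\sum_{i\le t}\psi_i(L_{i-1})$. Lemma 1 with exponent zero and $L=L_t$ gives
$$G_t\le F_t(L_t)-V_t+\frac\beta2D_t=\Delta_t+(t+1)(V_{t+1}-V_t)+\frac\beta2D_t .$$
Divide by $t$ and sum. The middle term contributes $O(1)$, because $V_t$ is bounded and has increments $O(1/t)$. The other two terms contribute at most $CB_T$. ∎

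### A.4 Proof of Proposition 3

By Equation A.2, the hypothesis implies $\sum_j\varepsilon_{2^j}^{q/2}<\infty$. Hence $\sum_j\varepsilon_{2^j}<\infty$ and $\varepsilon_t\to0$. Equation A.2 then shows that $F_t$ is uniformly Cauchy. Call its limit $F$.

Suppose a nonnegative sequence satisfies $\sum_ta_t/t<\infty$ and $|a_{t+1}-a_t|\le C/t$. Then $a_t\to0$: whenever $a_t\ge\delta$, the sequence stays above $\delta/2$ up to time $(1+\delta/(2C))t$, which adds a fixed positive amount to the sum. The sequences $\sigma_t$, $D_t$, $G_t$, and $|Z_t|$ have increments $O(1/t)$, by Proposition 1 and the uniform Lipschitz bounds. By Proposition 2 and Equation A.8, all four tend to zero.

Part 3 now follows from Equation 2, and Part 4 follows directly from Proposition 2.

If $L^*$ is a limit point of $L_t$, then $\sigma_t\to0$ and uniform convergence show that $L^*$ minimizes $F+\rho\|\cdot-L^*\|^2$ on $\mathcal K$. Since $L^*$ is interior, $0\in\partial F(L^*)$. Compactness gives Part 2.

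For Part 1, Equations A.6 and A.7 give
$$U_{2M}-U_M\ge-(p+1)\sum_{M\le t<2M}\frac{\Delta_t+C\varepsilon_t}t-\frac CM .$$
By Lemma 2 and Equation A.8, the negative parts of these increments are summable over $M=2^j$. The bounded sequence $U_{2^j}$ therefore converges. Since $Z_t\to0$, so does $F(L_{2^j})$.

For $M\le t\le2M$, comparing $L_t$ and $L_M$ with each of $L_0,\dots,L_{M-1}$ gives
$$\|L_t-L_M\|^2\le4D_t+2D_M\to0 .$$
Thus $F(L_t)$ converges. Uniform convergence and $G_t\to0$ show that the other two sequences have the same limit. ∎

### A.5 Proof of Corollary 1

Let $F=\mathbb Ef_1$ and $S_t(i,L)=\frac1t\sum_{u\le i}(f_u-F)(L)$ for $i\le t$. Bounded functions $X,Y$ of two tasks at lag $n$ satisfy $|\mathrm{Cov}(X,Y)|\le4a(n)\sup|X|\sup|Y|$ (Ibragimov, 1962). Hence
$$\mathbb E\,S_t(i,L)^2\le C(\log t)^{-b}.$$
The process $S_t$ is uniformly Lipschitz in $(i/t,L)$. A net of mesh $\delta$ has $O(\delta^{-(dk+1)})$ points, so
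$$\mathbb E\max_{i,L}|S_t(i,L)|\le C\delta+C\big(\delta^{-(dk+1)}(\log t)^{-b}\big)^{1/2}.$$
Take $\delta=(\log t)^{-b/(dk+3)}$. The task term in $\varepsilon_t$ is at most $2\max|S_t|$. The gradient term has expectation $O(t^{-1/2})$ by Doob's inequality. Jensen's inequality gives
$$\mathbb E\,\varepsilon_t^{q/2}\le C(\log t)^{-bq/(2(dk+3))}.$$
The exponent exceeds one, so $\sum_t\varepsilon_t^{q/2}/t<\infty$ a.s., and Proposition 3 applies. Its uniform limit equals $F$ because $\mathbb E\|F_t-F\|_\infty\to0$. ∎

For Section 4.2, suppose instead that $\mathbb E\|F_t-F\|_\infty=O(t^{-1/2})$ and $\xi_t=0$. A net of mesh $\delta$ in $i/t$ alone gives $\mathbb E\varepsilon_t\le C(\delta+\delta^{-1}t^{-1/2})$. Thus $\mathbb E\varepsilon_t=O(t^{-1/4})$, and the summability condition holds a.s.

## B Proof of Proposition 4

Put $w_t=e_t^{q/4}$. The hypotheses on $e_t$ give
$$0\le w_{t-1}-w_t\le Cw_t/t,\qquad w_{2t}\ge w_t/2,\qquad e_t\ge ct^{-1/2},\qquad\sum_tw_t^2/t=\infty .$$
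The construction starts at a large time $t_0$. Terms $o(\cdot)$ are uniform over $t\ge t_0$ as $t_0\to\infty$. We first build the limiting objective, then prescribe a trajectory, and finally choose tasks that produce it exactly.

### B.1 An objective with a stationary return path

We combine two classical theorems, as Hajłasz (2003) does to construct Whitney's example.

- If $(X,\delta)$ is a doubling metric space, then $(X,\delta^{1/2})$ has a bi-Lipschitz embedding into a Euclidean space (Assouad, 1983).
- Suppose values $W(z)$ and vectors $W'(z)$ on a compact set satisfy
$$|W(z')-W(z)-\langle W'(z),z'-z\rangle|\le C\|z'-z\|^2,\qquad\|W'(z')-W'(z)\|\le C\|z'-z\| .$$
Then they are the values and gradients of a function on the whole space with Lipschitz gradient (Whitney's extension theorem; Stein, 1970, Chapter VI).

The first theorem gives a dimension $d$ and a map $\gamma:\mathbb R/\mathbb Z\to\mathbb R^{d-3}$ with $\gamma(0)=0$ and $\|\gamma(a)-\gamma(a')\|^2\asymp\mathrm{dist}(a-a',\mathbb Z)$. For $a\in[0,1]$, set $\Gamma(a)=(a,\gamma(a))$. Then $\|\Gamma(a)-\Gamma(a')\|^2\asymp|a-a'|$.

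On this curve, and on the segment joining its endpoints, prescribe
$$W(\Gamma(a))=a,\qquad W'(\Gamma(a))=0,$$
$$W(b,0)=3b^2-2b^3,\qquad W'(b,0)=(6b(1-b),0)\qquad(0\le b\le1).$$
The two prescriptions agree at the endpoints. The extension conditions are immediate for two points on the same piece. For a mixed pair with $a\le1/2$,
$$\|\Gamma(a)-(b,0)\|^2\ge(a-b)^2+ca\ge c'(a+b^2).$$
The values differ by at most $a+3b^2$ and the vectors by at most $6b$, so the conditions hold. The case $a\ge1/2$ is symmetric. We obtain a function $W$ on $\mathbb R^{d-2}$ with Lipschitz gradient. Fix $R_0\ge10$ so that both pieces lie in the ball of radius $R_0/3$.

For $L\in\mathbb R^d$ with last coordinate $L^d\ne0$, introduce
$$x=\frac1{\|L\|}-1,\qquad y=(z,w)=\frac{(L^1,\dots,L^{d-1})}{L^d}\in\mathbb R^{d-2}\times\mathbb R .$$
Define
$$
\Psi(x,w)=\begin{cases}\frac12|x|^q,&q>1,\\[2pt] \frac12\big(\sqrt{x^2+w^4}-w^2\big),&q=1.\end{cases}
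$$
In both cases $\Psi$ is even in $x$, $\Psi(0,w)=0$, $|\partial_w\Psi|\le|w|$, $|\partial_w^2\Psi|\le C$, and
$$
\Psi(rx,r^{q/2}w)=r^q\Psi(x,w)\qquad(r>0). \tag{B.1}
$$

Multiply $W$, and the argument $w$ of $\Psi$, by a smooth compactly supported function of $y$ that equals one on $\|y\|\le2R_0$. We keep the same names. Both functions are now independent of $y$ for large $\|y\|$, and $\nabla_y^2\Psi$ is bounded.

Moreover, $\Psi+C\|y\|^2$ is convex. This is clear for $q>1$. For $q=1$ it follows from
$$\sqrt{x^2+w^4}=\max_{a^2+b^2\le1}(ax+bw^2),$$
since after the cutoff the functions under the maximum have uniformly bounded Hessians.

### B.2 Realizing objectives by tasks

**Lemma 3.** *Let $u(x,y)$ be smooth and supported in $\{|x|\le1/20,\ \|y\|\le2R_0\}$. Suppose that $|\partial_xu|\le1/4$, $\|\nabla_y^2u\|\le C_1$, and $\Psi+u+C_1\|y\|^2$ is convex. Then there is a function $\mathcal J^u$ on $\mathbb R^d$ whose values, gradient, and gradient Lipschitz constant are bounded uniformly over such $u$, and for which*
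$$f^u(L):=\max_s\{\mathcal J^u(Ls)-|s|\}-\|L\|^2$$
*satisfies $f^u=f^0+u$ everywhere. On $|x|\le1/10$ we have $f^0=W+\Psi$, and all optimal codes satisfy $1/3\le|s|\le5$.*

Here $u$ is regarded as a function of $L$, equal to zero where $L^d=0$.

*Proof.* Choose a smooth $P$ on $\mathbb R$ with $P''\ge2c>0$ and $P(x)=(1+x)^{-2}$ for $|x|\le1/2$. Set
$$\Phi^u=P+W+\Psi+u,\qquad j^u(\varrho,y)=\min_{x\in\mathbb R}\{\Phi^u(x,y)+\varrho(1+x)\}.$$
The expression in braces becomes jointly convex in $(x,\varrho,y)$ after adding $C\|y\|^2+\varrho^2/(4c)$. Hence $j^u$ plus this quadratic is convex. Also, $j^u-C\|y\|^2$ is a minimum of concave functions, so it is concave. A function that is both semiconvex and semiconcave has a Lipschitz gradient, with constant controlled by the two quadratics (Cannarsa and Sinestrari, 2004). So $j^u$ has a uniformly Lipschitz gradient.

Convex duality gives
$$\max_{\varrho\in\mathbb R}\{j^u(\varrho,y)-\varrho(1+x)\}=\Phi^u(x,y),$$
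and the maximizers are the elements of $-\partial_x\Phi^u(x,y)$. For $|x|\le1/10$ these lie in $[1/2,4]$, because $-P'\in[3/2,11/4]$, $|\partial_x\Psi|\le1/2$, and $|\partial_xu|\le1/4$.

Take a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $[1/2,4]$ and is supported in $[1/4,5]$. Choose $B$, independently of $u$, so that $\Phi^u>-B$ everywhere and $j^u\ge-B$ for $\varrho\in[1/4,5]$. Define
$$\mathcal J^u(\theta)=\zeta(\|\theta\|)\big[j^u(\|\theta\|,y(\theta))+B\big]-B .$$
Since $j^u$ does not depend on $y$ for large $\|y\|$, this extends to an even function on $\mathbb R^d$ with the stated bounds. Substituting $\varrho=|s|\|L\|$ gives
$$f^u(L)+\|L\|^2=\max_{\varrho\ge0}\big\{\mathcal J^u(\varrho L/\|L\|)-\varrho(1+x)\big\}.$$

Suppose $|x|\le1/10$. We have $\mathcal J^u\le j^u$ for $\varrho\in[1/4,5]$, with equality on $[1/2,4]$. Other values of $\varrho$ give at most $-B$. The maximum is therefore $\Phi^u$, and it is attained only in $[1/2,4]$. Since $\|L\|^2=P(x)$, the claims for this region follow.

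Suppose $|x|>1/10$. Let
$$I=\big[-\partial_x\Phi^0(1/10,y),\ -\partial_x\Phi^0(-1/10,y)\big]\subset[1/2,4].$$
For $\varrho$ outside the interior of $I$, the minimizers defining $j^u$ and $j^0$ have absolute value at least $1/10$, so $j^u=j^0$. The concave function $j^u(\varrho,y)-\varrho(1+x)$ has its maximizer outside $I$, so its maximum over $I$ is attained at an endpoint. Thus $f^u(L)=f^0(L)$. The same equality is immediate when $L^d=0$. ∎

Any family of functions with $|\mathcal J^{(t)}|\le B'$ is a family of returns. Let task $t$ start in a state labeled $t$ and end after one of two actions, with rewards $2B'$ and $-2B'$. Let the policy choose the first action with probability $\frac12+\mathcal J^{(t)}(\theta)/(4B')$.

We will take $\mathcal J^{(t)}=\mathcal J^{u_t}$ and $F=f^0$, with exact codes, exact gradients, and $H^{(t)}=-I/(s^{(t)})^2$. Then $A_t=4tI$. The function $f_t-\psi_t$ is minimized at $L_{t-1}$, so wherever $f_t$ is differentiable Equation A.1 becomes
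$$
4t(L_t-L_{t-1})=\nabla(F+u_t)(L_{t-1}). \tag{B.2}
$$

### B.3 The trajectory

We specify $L_t$, with $L_t^d>0$, through its coordinates $(x_t,y_t)$. Up to time $t_0$, take $u_t=0$ and keep $(x,z,w)=(0,0,w_{t_0})$, where $\nabla F=0$. Afterwards, take $y_t=(z_t,w_t)$, where $z_t$ alternates between two phases.

*Ascent.* Starting from $b=0$, set $z_t=(b_t,0)$ with
$$b_t=\min\Big\{1,\ b_{t-1}+\frac{V(b_{t-1})+w_t}t\Big\},\qquad V(b)=\tfrac32b(1-b)(1+b^2)^2,$$
until $b_t=1$. Every step satisfies $t(b_t-b_{t-1})=V(b_{t-1})+O(w_t)$. This includes the last step, where $V(b)\le6(1-b)$ forces $1-b_{t-1}\le2w_t/t$ for $t\ge12$.

*Descent.* If $z_m=\Gamma(a)$ with $a>0$, move in equal steps along a straight line to
$$z_{2m}=\Gamma\big(\max\{0,a-w_m^2\}\big).$$
Start from $a=1$ and repeat until $a=0$. In this phase both $t(z_t-z_{t-1})$ and $\nabla W(z_{t-1})$ are $O(w_t)$.

Over one ascent, $\sum w_t^2/t\le\sum w_t/t\le2$. Over one descent, $\sum w_t^2/t\le2$, since $\sum_{m<t\le2m}w_t^2/t\le w_m^2$. The full series diverges, so every phase ends. The number of cycles completed by time $T$ is at least
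$$
\frac14\sum_{t\le T}\frac{e_t^{q/2}}t-C. \tag{B.3}
$$

We now define $x_t$ for $q<2$; the simpler case $q=2$ is treated at the end of Section B.4. Divide time after $t_0$ into consecutive *periods*, independently of the phases above. For a period starting at $m$, set
$$r=\sqrt{e_m},\qquad N=2\lceil mr^{2-q}\rceil,\qquad x_{m+j}=\kappa r\sin(2\pi j/N)\quad(0\le j\le N),$$
where $\kappa\in(0,1/4]$ will be chosen small. Note that $w_m=r^{q/2}\ge r$. We have $N\to\infty$ and $N/m\to0$. Hence $w_t/w_m\to1$ within a period, and the ratios of consecutive values of $r$, and of $N$, tend to one.

All coordinate steps are $O(1/t)$. The radial and angular coordinate directions are orthogonal. The Euclidean metric has radial coefficient $(1+x)^{-4}$ and angular block $(1+x)^{-2}\mathsf M(y)$, where
$$\mathsf M(y)=\frac I{1+\|y\|^2}-\frac{yy^\top}{(1+\|y\|^2)^2}.$$
Equation B.2 therefore prescribes the gradient $(X_t,Y_t)$ of $u_t$ at $(x_{t-1},y_{t-1})$. Taylor expansion, with coefficients evaluated at that point, gives
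$$
\begin{aligned}
X_t&=4t(1+x)^{-4}(x_t-x_{t-1})-\partial_x\Psi+O(1/t),\\
Y_t&=4t(1+x)^{-2}\mathsf M(y)(y_t-y_{t-1})-\nabla_yW-\nabla_y\Psi+O(1/t).
\end{aligned}
$$

We have $\|Y_t\|\le Cw_t$, with $C$ independent of $\kappa$. During a descent each term has this size. During an ascent the leading terms cancel, because $4V(b)/(1+b^2)^2=6b(1-b)$, and the remainder is $O(|x_{t-1}|+w_t)$.

For the radial component, put
$$X_t^0=4m(x_t-x_{t-1})-\partial_x\Psi(x_{t-1},w_m).$$
By Equation B.1,
$$
X_t-X_t^0=o(r^{q-1}),\qquad|X_t^0|\le c(\kappa)r^{q-1},\qquad\sum_{m<t\le m+N}X_t^0=0, \tag{B.4}
$$
where $c(\kappa)\to0$ as $\kappa\to0$. The sum vanishes because its first part telescopes, $\partial_x\Psi$ is odd in $x$, and $N$ is even.

### B.4 Tasks that produce the trajectory

We use perturbations with zero average to create a net drift, as in oscillatory control (Sussmann and Liu, 1991). Let $\chi$ be smooth and even, equal to one on $[-1/2,1/2]$, and supported in $(-1,1)$. For $t$ in the period starting at $m$, set $u_t=u_t^{\rm osc}+u_t^{\rm loc}+u_t^{\rm can}$, where
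$$
u_t^{\rm osc}=X_t^0\,x\,\chi\Big(\frac xr\Big)\,\chi\Big(\frac{2(w-w_m)}{w_m}\Big)\,\chi\Big(\frac{\|z\|}{R_0}\Big),
$$
$$
u_t^{\rm loc}=\big[(X_t-X_t^0)(x-x_{t-1})+\langle Y_t,y-y_{t-1}\rangle\big]\,\chi\Big(\frac{8(x-x_{t-1})}{\kappa r}\Big)\,\chi\Big(\frac{\|y-y_{t-1}\|}{\nu w_m}\Big).
$$
The constant $\nu\in(0,1/4]$ will be chosen after $\kappa$. The sum of these two terms has gradient exactly $(X_t,Y_t)$ at $(x_{t-1},y_{t-1})$.

The third term cancels the local terms of the previous period. Let $\Sigma^+$ be the sum of those centered at $x\ge0$, and $\Sigma^-$ the sum of the others; both are zero in the first period. Let $T^+$ and $T^-$ be the sets of times in the current period with $x_{t-1}\ge\kappa r/2$ and $x_{t-1}\le-\kappa r/2$, respectively. Each has at least $N/4$ elements. Define
$$
u_t^{\rm can}=\begin{cases}-\Sigma^+/|T^-|,&t\in T^-,\\-\Sigma^-/|T^+|,&t\in T^+,\\0,&\text{otherwise.}\end{cases}
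$$
The function $\Sigma^+$ is supported in $x\ge-\kappa r/4$, and $\Sigma^-$ in $x\le\kappa r/4$. Thus $u_t^{\rm can}$ vanishes near the current point, and Equation B.2 holds exactly. Also, $u_t^{\rm can}$ is a combination of earlier local terms with total absolute weight at most $8$.

**The hypotheses of Lemma 3.** Rescale by $\tilde x=x/r$, $\tilde y=y/w_m$, and $\tilde u=u_t/r^q$. The function $\tilde u$ is supported in
$$|\tilde x|\le1,\qquad|\tilde w-1|\le1/2,\qquad\|z\|\le R_0 .$$
By Equation B.4 and $\|Y_t\|\le Cw_t$, its derivatives of order at most two are bounded by a constant depending on $\kappa$ and $\nu$. More precisely,
$$
|\partial_{\tilde x}\tilde u|+|\partial_{\tilde x}^2\tilde u|\le Cc(\kappa)+C\nu/\kappa^2+o(1), \tag{B.5}
$$
with $C$ independent of $\kappa$ and $\nu$.

By Equation B.1, the rescaling leaves $\Psi$ unchanged. Consider the open convex region
$$|\tilde x|<2,\qquad1/4<\tilde w<2,\qquad\|z\|<3R_0/2 .$$
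If $q>1$, then $\Psi-c_0\tilde x^2/2$ is convex there for some $c_0>0$. If $q=1$, then $\Psi$ has bounded Hessian there and $\partial_{\tilde x}^2\Psi\ge c_0>0$.

Choose $\kappa$, then $\nu$, then $t_0$, so that the bound in Equation B.5 is at most $\min\{c_0/2,1/4\}$. Radial curvature at least $c_0/2$ remains, and the mixed and angular second derivatives are bounded. Hence $\Psi+\tilde u+C_1\|\tilde y\|^2$ is convex on this region for a large constant $C_1$.

Since $r^q=w_m^2$, undoing the scaling shows that $\Psi+u_t+C_1\|y\|^2$ is convex there. It is also locally convex off the support of $u_t$, so it is convex everywhere. The same scaling gives $\|\nabla_y^2u_t\|\le C_1$ and $|\partial_xu_t|\le1/4$. Lemma 3 therefore applies uniformly in $t$. As $F$ is differentiable along the prescribed trajectory, induction using Equation B.2 shows that LPG-FTW follows it. Assumptions A and B hold.

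**Assumption C.** For $q=1$ it is automatic, with $\eta_t=0$. For $q>1$, the scaling gives
$$\|\nabla u_t\|\le Cr^{q-1},\qquad\|\nabla^2u_t\|\le Cr^{q-2}.$$
Using the first bound at distances above $r$ and the second below $r$, we see that $\nabla u_t$ is uniformly $(q-1)$-Hölder. So is $\nabla F$ in a fixed neighborhood of the trajectory. The function $f_t-\psi_t$ and its gradient vanish at $L_{t-1}$. This gives C with $\eta_t=0$ within a fixed distance of $L_{t-1}$, and boundedness gives it on the rest of $\mathcal K$.

**Discrepancy.** The oscillating terms sum to zero over each period, by Equation B.4. The local terms of each period are cancelled in the next. Thus only the current and previous periods contribute to $\sum_{i\le t}u_i$, and
$$\Big\|\sum_{i\le t}(f_i-F)\Big\|_\infty\le CNr^q\le Cmr^2\le Cte_t .$$
Since $te_t$ is nondecreasing, both $\|F_t-F\|_\infty$ and $\varepsilon_t$ are $O(e_t)$.

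**The case $q=2$.** Take $x_t=0$, so that $X_t=O(1/t)=o(w_t)$ and, as before, $\|Y_t\|\le Cw_t$. Use only $u_t^{\rm loc}$, with $m=t$, $r=w_t$, $\kappa=1/4$, and $X_t^0=0$. The checks of Lemma 3 and Assumption C are unchanged. Now $\|u_t\|_\infty\le Ce_t$, and
$$\sum_{i\le t}e_i\le\sqrt t\,e_t\sum_{i\le t}i^{-1/2}\le2te_t ,$$
which gives the same discrepancy bound. Parts 1 and 2 are proved for all $q$.

### B.5 Failure of convergence

Since $x_t$ and $w_t$ tend to zero, $F(L_t)=W(z_t)+o(1)$. The values $W(z_t)$ equal both $0$ and $1$ infinitely often, so $F(L_t)$ does not converge.

In each ascent, $b_t$ crosses $[1/3,2/3]$ with steps between $c/t$ and $C/t$. Let $t_1,t_2,t_3$ be the first times it reaches $1/3$, $1/2$, and $2/3$. Then $t_2-t_1\ge ct_1$ and $t_3\le Ct_1$. The iterates with indices in $[t_1,t_2)$ are at distance at least $c$ from $L_{t_3}$. Hence $D_{t_3}\ge c$.

For $t\in[t_1,t_3)$, decreasing the coordinate $b$ by a small fixed $\delta$ lowers $F$ by at least $c\delta$ and moves $L_t$ by at most $C\delta$. Therefore
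$$\sigma_t\ge c\delta-C\rho\delta^2-O(e_t)\ge c'>0$$
for all large such $t$. Limit points of these iterates are non-stationary, since $F$ has a continuous positive partial derivative in $b$ near them. This proves Part 3.

Finally, every sufficiently late ascent adds at least a fixed positive amount to $\sum_t\sigma_t/t$. The count of cycles in Equation B.3 proves Part 4. ∎
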